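# Rent Placement in One Pass: A Simpler Proof of Incentive-Safe Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller whose bidders misjudge their rivals must decide in which states to leave information rent, and how much to leave. Lu and Zhang (2026) study this problem with finitely many types, full-support beliefs, efficient allocation, statewise participation, and unrestricted transfers. Their compression theorem says when each report's rent can be moved safely to one state. When such states are strictly best, it obtains the rent levels as the fixed point of a contraction.

**Methodology/results:** We prove the full theorem without a fixed-point theorem or a limit. Each type receives the payoff of her best lower report, compressed into one state. A single comparison shows that no lower type wants to imitate her. The comparison needs only *aligned* beliefs: each report has a state that minimizes both the seller's cost and every mimic's gain per unit of perceived rent. Under alignment, a backward recursion gives the optimal rents, upward constraints between discrete types are strictly slack, and the fixed-point iteration ends within $n-1$ rounds for $n$ types. The same comparison yields the optimal rules of Lu and Zhang for projection beliefs and for contiguous bid bands. It extends the band rule to all aligned beliefs that are constant within bands.

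**Managerial implications:** In this model, a seller who has verified alignment can compute optimal payments from underbidding incentives alone.

**Keywords:** auctions; subjective beliefs; information rent; downward incentive constraints; bid bands

## 1. Introduction

A seller who promises a bidder some surplus can choose the rival bids against which it is paid. If the bidder overestimates the chance of those bids, the promise is cheap. Other types can claim the same promise, however, and they value it with their own probabilities. The rent of each type therefore seems to depend on the rents of all the others, both above and below her.

Lu and Zhang (2026), henceforth LZ, resolve this circularity in their central result, Theorem 1. They identify the states into which rent can be compressed safely and then find the rent levels by the contraction principle. For projection beliefs, they show by a separate calculation that only downward deviations matter (their Theorem 3). A further calculation covers continuous values reported through bands (their Theorem 4).

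Our proof shows that the circularity never arises. Give type $h$ the payoff she would get from her best lower report $\ell$, and compress it. At the value $T_h$, report $\ell$ is then at least as good as report $h$ under *every* type's beliefs, because safe compression helps no mimic. At smaller values report $\ell$ is strictly better, because it wins less often. So no lower type reports $h$. This observation has three uses.

*First, it proves the compression theorem by a finite construction.* We write the optimal rents down and check them. The construction also shows that the iteration of LZ terminates, and it remains optimal when the best states are tied.

*Second, it removes the separate incentive analysis for projection.* LZ evaluate subjective winning probabilities in three cases, bound the differences between successive rents, and sum those bounds. Here the diagonal rule follows by substituting the projection beliefs into the general recursion.

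*Third, it covers bid bands with no further estimate.* Every value in a lower band is at most the floor of a higher band, and the comparison needs nothing more. The second summation argument of LZ is thus unnecessary, and projection can be replaced by alignment.

The original proof of Theorem 1 is already short. The gain there is that an explicit solution replaces the contraction principle and the passage to a limit. The larger saving in length comes in the two applications. We assume no result of LZ or of any other paper.

### 1.1. Related Literature and Positioning

The model, the compression operation, conditions (C1)–(C2), and the recursion for projection beliefs are due to LZ. We also keep several routine parts of their argument, in shorter form. These are the characterization of safe states, the bound $\bar\varrho<1$, the monotonicity of the iterates, the endpoint test for bands, and the comparative statics under projection. What we add is Lemma 1 and the resulting recursion for general aligned beliefs. LZ mention a companion paper on joint allocation and payment design that shares their recursion for discrete rents. We have not seen that paper.

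Transfers contingent on correlated information go back to Crémer and McLean (1988) and Riordan and Sappington (1988). Demougin and Garvie (1991) and Gary-Bobo and Spiegel (2006) add limited liability. Danau and Vinella (2020) show that global incentive compatibility is then delicate, since an intermediate report can attract types on both sides. In the present model, alignment removes one of the two sides.

Solving the downward constraints and then checking the upward ones is a classical method; see Moore (1984) and Maskin and Riley (1984). Celik (2006), Yang (2022), Krähmer and Strausz (2025), and Yoon (2026) study when constraints in one direction suffice. With common beliefs, the check is the familiar single-crossing argument: if one type is indifferent between two reports, lower types prefer the report that wins less often. Lemma 1 adapts that argument. Safe compression turns one type's indifference into a weak preference under the beliefs of the others.

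**Roadmap.** Section 2 sets out the model. Section 3 gives the construction and the compression theorem, Section 4 treats projection and bands, and Section 5 concludes. The appendix contains the proofs.

**Notation.** Vectors are compared coordinate by coordinate, and $\mathbf 1(\cdot)$ is an indicator. A larger index means a lower value. A deviation from $j$ to $h$ is therefore *upward* if $h<j$ and *downward* if $h>j$.

## 2. Environment and Design Problem

One object is sold to $m\ge2$ risk-neutral buyers. Their values are independent draws from $T_1>\dots>T_n>0$, where $n\ge2$, with probabilities $q_1,\dots,q_n>0$.

**Beliefs and states.** A buyer of type $j$ thinks that each rival independently has value $T_r$ with probability $\pi_{jr}>0$. A *state* $\mathbf k=(k_1,\dots,k_n)$ counts her $m-1$ rivals by report. Let $\mathcal K$ be the set of states, and let $\mathbf D_r$ be the state in which all rivals report $T_r$. Against truthful rivals, the objective and subjective probabilities of a state are
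$$
\Phi(\mathbf k)=(m-1)!\prod_r\frac{q_r^{k_r}}{k_r!},\qquad
\phi_j(\mathbf k)=(m-1)!\prod_r\frac{\pi_{jr}^{k_r}}{k_r!}.
$$
We write $\mathsf E_0$ and $\mathsf E_j$ for the corresponding expectations.

**Allocation.** The object goes to a highest report, with ties broken uniformly. Report $h$ thus wins with probability
$$
p_h(\mathbf k)=\frac{\mathbf 1(k_r=0\text{ for all }r<h)}{k_h+1}.
$$
Put $P_{jh}=\mathsf E_jp_h$. If $h<\ell$, then $p_h=1$ wherever $p_\ell>0$, while $p_\ell(\mathbf D_\ell)=1/m$. Hence
$$
P_{j1}>P_{j2}>\dots>P_{jn}>0\qquad\text{for every }j. \tag{1}
$$

**Rents and objective.** Report $h$ carries an expected payment $x_h(\mathbf k)$ of either sign, and its *rent* is $u_h=T_hp_h-x_h$. A buyer of value $s$ who reports $h$ obtains $u_h+(s-T_h)p_h$. Statewise participation means $u_h\ge0$ for all $h$. Truthful reporting is a *subjective equilibrium* if each type, using her own beliefs, finds it a best reply to truthful rivals:
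$$
\mathsf E_ju_j\ \ge\ \mathsf E_ju_h+(T_j-T_h)P_{jh}\qquad(j\ne h). \tag{IC}
$$
Revenue equals $\overline T-m\sum_jq_j\mathsf E_0u_j$, where $\overline T=m\sum_jq_jT_j\mathsf E_0p_j$ does not depend on payments. The seller therefore solves
$$
U^*_{\min}=\min\Bigl\{m\sum_jq_j\,\mathsf E_0u_j:\ \mathbf u\ge0\text{ satisfies (IC)}\Bigr\} \tag{RENT-MIN}
$$
and earns $U_0^*=\overline T-U^*_{\min}$.

## 3. Rent Placement from the Bottom Up

### 3.1. Compression and Alignment

Fix a report $h$ and a state $\mathbf k^\circ$. The *compression* of a schedule $w\ge0$ into $\mathbf k^\circ$ is
$$
w^\circ(\mathbf k)=\frac{\mathsf E_hw}{\phi_h(\mathbf k^\circ)}\,\mathbf 1(\mathbf k=\mathbf k^\circ).
$$
It preserves the perceived rent $\mathsf E_hw$. Call $\mathbf k^\circ$ *safe* for $h$ if, for every $w\ge0$, compression raises neither the objective cost $\mathsf E_0w$ nor the rent $\mathsf E_jw$ perceived by any mimic $j\ne h$. The rest of a mimic's payoff does not involve $w$, so this is what LZ call universal incentive-safe compression.

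For $j\ne h$, define
$$
\Lambda_h(\mathbf k)=\frac{\phi_h(\mathbf k)}{\Phi(\mathbf k)},\quad
\Lambda_h=\max_{\mathbf k}\Lambda_h(\mathbf k),\qquad
\varrho_{jh}(\mathbf k)=\frac{\phi_j(\mathbf k)}{\phi_h(\mathbf k)},\quad
\varrho_{jh}=\min_{\mathbf k}\varrho_{jh}(\mathbf k),
$$
and let
$$
\mathcal S_h=\arg\max_{\mathbf k}\Lambda_h(\mathbf k)\ \cap\ \bigcap_{j\ne h}\arg\min_{\mathbf k}\varrho_{jh}(\mathbf k).
$$
Beliefs are *aligned* if every $\mathcal S_h$ is nonempty, and we then fix states $\mathbf k_h^*\in\mathcal S_h$. The conditions of LZ amount to alignment without ties. For every $h$, they require the following.

**(C1)** The state $\mathbf k_h^*$ is the only maximizer of $\Lambda_h(\cdot)$.

**(C2)** For each $j\ne h$, it is also the only minimizer of $\varrho_{jh}(\cdot)$.

Since $\Lambda_h(\cdot)$ is a product over rivals, (C1) makes $\mathbf k_h^*$ one of the states $\mathbf D_r$, the "peak diagonal" of LZ.

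Under alignment, each vector $\mathbf y\ge0$ of rent levels defines a *concentrated* schedule
$$
u_h(\mathbf k)=\frac{y_h}{\phi_h(\mathbf k_h^*)}\,\mathbf 1(\mathbf k=\mathbf k_h^*), \tag{2}
$$
for which
$$
\mathsf E_hu_h=y_h,\qquad \mathsf E_ju_h=\varrho_{jh}\,y_h\quad(j\ne h),\qquad \mathsf E_0u_h=y_h/\Lambda_h. \tag{3}
$$
On concentrated schedules, (RENT-MIN) therefore reads
$$
\min_{\mathbf y\ge0}\ m\sum_j\frac{q_jy_j}{\Lambda_j}
\quad\text{subject to}\quad
y_j\ge\varrho_{jh}y_h+(T_j-T_h)P_{jh}\quad(j\ne h). \tag{RLP}
$$
A vector $\mathbf y$ is feasible for (RLP) exactly when $\mathbf y\ge\mathcal R(\mathbf y)$, where
$$
\mathcal R(\mathbf y)_j=\max\Bigl\{0,\ \max_{h\ne j}\bigl[\varrho_{jh}y_h+(T_j-T_h)P_{jh}\bigr]\Bigr\}.
$$

### 3.2. The Construction and the Main Result

Suppose beliefs are aligned. Working up from the lowest type, give each type the value of her best lower report:
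$$
\hat U_n^*=0,\qquad
\hat U_h^*=\max_{\ell>h}\bigl[\varrho_{h\ell}\hat U_\ell^*+(T_h-T_\ell)P_{h\ell}\bigr]\quad(h=n-1,\dots,1). \tag{4}
$$
These levels are nonnegative. Let $\ell(h)$ attain the maximum, and let $\mathbf u^*$ be the schedule (2) with $\mathbf y=\hat{\mathbf U}^*$. A buyer with value $s$ and the beliefs of type $j$ expects
$$
V_j(s,h)=\mathsf E_ju_h^*+(s-T_h)P_{jh}
$$
from report $h$.

**Lemma 1 (A lower report does at least as well).** *Suppose beliefs are aligned. If $h<j$ and $s\le T_h$, then*
$$
V_j(s,h)\le V_j\bigl(s,\ell(h)\bigr),
$$
*and the inequality is strict if $s<T_h$.*

The lemma compares an upward report with some lower report, which need not be truthful. This suffices to rule the upward report out, and it requires no estimate of the size of any rent.

**Theorem 1 (Incentive-safe compression).**

*(i) A state is safe for report $h$ if and only if it belongs to $\mathcal S_h$.*

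*(ii) Under (C1)–(C2), $\mathcal S_h=\{\mathbf k_h^*\}$ for every $h$, and $\bar\varrho:=\max_{j\ne h}\varrho_{jh}<1$. Programs (RENT-MIN) and (RLP) have the same value. Their unique solutions are $\mathbf u^*$ and $\hat{\mathbf U}^*$, which correspond through (2).*

*(iii) Under (C1)–(C2), $\hat{\mathbf U}^*$ is the unique fixed point of $\mathcal R$, and the iterates $\mathcal R^t(\mathbf 0)$ increase to it.*

*(iv) Under alignment alone, $\mathbf u^*$ solves (RENT-MIN) and satisfies every upward constraint strictly. Moreover, $\hat{\mathbf U}^*$ is the least feasible vector of (RLP), and $\mathcal R^t(\mathbf 0)=\hat{\mathbf U}^*$ for all $t\ge n-1$.*

Parts (i)–(iii) are Theorem 1 of LZ, with the optimum now given explicitly by (4). Part (iv) comes from the same proof. For a general number of types, LZ obtain a backward recursion and slack upward constraints under projection. Part (iv) shows that both follow from alignment, which cannot simply be dropped.

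**Example 1 (Upward constraints can matter without alignment).** Let $m=n=2$, $(T_1,T_2)=(2,1)$, $\mathbf q=(0.1,0.9)$, $\boldsymbol\pi_1=(0.2,0.8)$, and $\boldsymbol\pi_2=(0.8,0.2)$. Rent for report 1 is cheapest at $\mathbf D_1$ but leaks least at $\mathbf D_2$, so $\mathcal S_1$ is empty. The downward constraint is $\mathsf E_1u_1\ge\mathsf E_1u_2+0.4$. Its unique cheapest nonnegative solution has $u_1(\mathbf D_1)=2$ and no other rent. Type 2 then gains $0.8\cdot2-0.6=1$ by reporting upward.

## 4. From Alignment to Projection and Bid Bands

### 4.1. The Diagonal Rule

Under *projection* with intensity $\alpha\in[0,1)$, beliefs are $\pi_{jj}=A_j:=\alpha+(1-\alpha)q_j$ and $\pi_{jr}=(1-\alpha)q_r$ for $r\ne j$. Equivalently,
$$
\phi_j(\mathbf k)=(1-\alpha)^{m-1}a_j^{k_j}\,\Phi(\mathbf k),\qquad a_j=1+\frac{\alpha}{(1-\alpha)q_j}. \tag{5}
$$
Thus $\Lambda_h(\mathbf k)$ is proportional to $a_h^{k_h}$, and $\varrho_{jh}(\mathbf k)=a_j^{k_j}a_h^{-k_h}$. Beliefs are therefore aligned with $\mathbf k_h^*=\mathbf D_h$ and $\varrho_{jh}=\varrho_h:=a_h^{-(m-1)}$, and (C1)–(C2) hold if $\alpha>0$.

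Put $Q_h=\sum_{r\ge h}q_r$ and $\bar P_h=\mathsf E_0p_h$. The highest value is $T_h$ with probability $mq_h\bar P_h$, so $\bar P_h=(Q_h^m-Q_{h+1}^m)/(mq_h)$. Define
$$
\zeta_n=0,\qquad
\zeta_j=\max_{h>j}\bigl[\varrho_h\zeta_h+(T_j-T_h)\bar P_h\bigr],\qquad
z_j=\Bigl(\frac{1-\alpha}{A_j}\Bigr)^{m-1}\zeta_j. \tag{6}
$$
Let $U_0^S$ be the optimal revenue at $\alpha=0$, and let $E(\alpha)=U_0^*(\alpha)-U_0^S$.

**Corollary 1 (Optimal diagonal payments).** *Suppose beliefs follow projection.*

*(i) For $\alpha\in(0,1)$, the unique optimal schedule is $u_j^*(\mathbf k)=z_j\mathbf 1(\mathbf k=\mathbf D_j)$, with $z_j\ge0$. Its perceived rents $A_j^{m-1}z_j$ solve (RLP), its objective rents are $q_j^{m-1}z_j$, and all upward constraints are strictly slack.*

*(ii) For $\alpha\in(0,1)$, the revenue-maximizing expected payments are unique. They can be collected from the winner alone: a winning report $T_j$ pays $T_j-mz_j$ if all reports agree, and $T_j$ otherwise.*

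*(iii) Revenue $U_0^*(\alpha)=\overline T-m\sum_jq_j^mz_j$ is continuous and strictly increasing on $[0,1)$, and it tends to $\overline T$ as $\alpha\uparrow1$. At $\alpha=0$, recursion (6) is still optimal and gives the objective rents $\sum_{r>j}(T_{r-1}-T_r)\bar P_r$, but their location is not unique. For $\alpha\in(0,1)$,*
$$
0<\Bigl(1-\max_{j<n}\varrho_j\Bigr)\bigl(\overline T-U_0^S\bigr)\le E(\alpha)\le\overline T-U_0^S,
$$
*and the middle inequality is an equality when $n=2$.*

This is Theorem 3 of LZ. Its incentive claims need no new argument, because (6) is a rescaling of (4).

### 4.2. Truthfulness at Every Value in a Band

Now let values be independent draws from a continuous distribution on a compact interval of positive numbers. Divide the interval into bands $I_j=[L_j,H_j]$ with $H_{j+1}=L_j$ and probabilities $q_j>0$. Buyers report bands, and the winner is drawn uniformly from the highest reported band.

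Beliefs are *band-constant*: all values in $I_j$ share one full-support belief $\boldsymbol\pi_j$ about each rival's band. We use the earlier notation with $T_j=L_j$, so $u_j$ is the rent at the floor of band $j$. Constraints are imposed on the closed bands. By continuity in the value, the assignment of shared endpoints does not affect feasibility.

**Corollary 2 (Exact band implementation).** *Fix a contiguous partition and band-constant beliefs.*

*(i) Statewise participation holds at every value if and only if $\mathbf u\ge0$. Truthful reporting is optimal at every value if and only if (IC) holds with $(T_j-T_h)P_{jh}$ replaced by*
$$
d_{jh}^B=(L_j-L_h)P_{jh}+(H_j-L_j)\max\{P_{jh}-P_{jj},0\}.
$$

*(ii) If beliefs are aligned, the schedule $\mathbf u^*$ built from (4) at the floors makes truthful reporting a subjective equilibrium. It maximizes revenue subject to the constraints in (i). Under (C1)–(C2), Theorem 1(ii)–(iii) holds with the constants $d^B_{jh}$ and the same unique solutions.*

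*(iii) Under projection with $\alpha\in(0,1)$, every upward report is strictly worse than the truth at every value. The optimal rule can be run by charging only the winner. A winner in band $j$ pays $L_j-mz_j$ if all reports agree, and $L_j$ otherwise.*

This recovers Theorem 4 of LZ, apart from the clause that carries their loss bound and dual certificate over to bands. We do not revisit those two results.

Part (ii) goes beyond the common projection intensity that LZ assume for the floor recursion. For example, let each band have its own intensity $\alpha_j\in(0,1)$. Formula (5) then holds with $\alpha_j$ in place of $\alpha$. The ratios $\Lambda_h(\mathbf k)$ and $\varrho_{jh}(\mathbf k)$ remain proportional to $a_h^{k_h}$ and $a_j^{k_j}a_h^{-k_h}$, so (C1)–(C2) hold and the floor recursion (4) is optimal.

## 5. Implications and Conclusion

*Check alignment before computing rents.* When it holds, the $n(n-1)/2$ downward comparisons in (4) determine optimal payments. With band-constant beliefs, it is enough to make those comparisons at the floors.

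*Keep the upward constraints when alignment fails.* Example 1 shows that they can then matter. The contraction method of LZ also remains useful there, since they apply it to bound the loss from imperfect alignment. Their method allows arbitrary deviation constants, whereas ours uses the ordering (1) supplied by the auction.

These conclusions concern a fixed allocation, known beliefs, and unrestricted transfers. They do not address no-subsidy constraints, beliefs that vary within a band, or equilibrium selection.

## Appendix. Proofs of the Main Results

### Proof of Lemma 1.

Write $\ell=\ell(h)$ and $w=u_\ell^*+(T_h-T_\ell)p_\ell\ge0$. By (3) and (4), $\mathsf E_hw=\hat U_h^*$, so $u_h^*$ is the compression of $w$. Since $\varrho_{jh}\phi_h\le\phi_j$,
$$
V_j(T_h,h)=\varrho_{jh}\,\mathsf E_hw\ \le\ \mathsf E_jw=V_j(T_h,\ell). \tag{7}
$$
Lowering the value from $T_h$ to $s$ subtracts $(T_h-s)P_{jh}$ on the left and $(T_h-s)P_{j\ell}$ on the right. By (1), $P_{jh}>P_{j\ell}$, which gives both claims. ∎

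### Proof of Theorem 1.

*Step 1 (safe states).* For $\psi=\Phi$ or $\psi=\phi_j$ with $j\neq h$,
$$
\sum_{\mathbf k}\psi(\mathbf k)\bigl[w(\mathbf k)-w^\circ(\mathbf k)\bigr]
=\sum_{\mathbf k}\Bigl[\frac{\psi(\mathbf k)}{\phi_h(\mathbf k)}-\frac{\psi(\mathbf k^\circ)}{\phi_h(\mathbf k^\circ)}\Bigr]\phi_h(\mathbf k)\,w(\mathbf k). \tag{8}
$$
This is nonnegative for all $w\ge0$ exactly when every bracket on the right is nonnegative, that is, when $\mathbf k^\circ$ minimizes $\psi/\phi_h$. This proves (i). Assume alignment from now on.

*Step 2 (feasibility).* By Lemma 1 with $s=T_j$, no $h<j$ is a best report for type $j$. By (4), no $h>j$ is better than the truth. So the truth is a best report, and every upward report is strictly worse. By (3), this gives $\mathcal R(\hat{\mathbf U}^*)\le\hat{\mathbf U}^*$, and (4) makes it an equality.

*Step 3 (levels).* The map $\mathcal R$ preserves order and has nonnegative values. Its iterates from $\mathbf 0$ therefore increase and stay below every feasible vector, including $\hat{\mathbf U}^*$. The starting vector agrees with $\hat{\mathbf U}^*$ in coordinate $n$. If an iterate agrees with it in all coordinates after $j$, then (4) shows that the next iterate also agrees in coordinate $j$. Hence $\mathcal R^t(\mathbf 0)=\hat{\mathbf U}^*$ for $t\ge n-1$, and $\hat{\mathbf U}^*$ is the least feasible vector. The objective coefficients are positive, so it is the unique solution of (RLP).

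*Step 4 (location).* By (i), compressing each $u_h$ into $\mathbf k_h^*$ preserves (IC) and does not raise cost. On concentrated schedules, (RENT-MIN) is (RLP). The programs thus have the same value and $\mathbf u^*$ is optimal, which completes (iv). Under (C1), identity (8) with $\psi=\Phi$ shows that compression strictly lowers the cost of any schedule that is not concentrated. Then $\mathbf u^*$ is the only optimum.

*Step 5 (no other fixed point).* Under (C2), each $\varrho_{jh}(\cdot)$ is nonconstant and has mean one under $\phi_h$, so $\bar\varrho<1$. Any fixed point $\mathbf y$ is feasible, so $\mathbf y\ge\hat{\mathbf U}^*$. Put $\delta=\max_j(y_j-\hat U_j^*)$. Then $y_j=\mathcal R(\mathbf y)_j\le\hat U_j^*+\bar\varrho\,\delta$ for every $j$, which forces $\delta=0$. This completes (ii) and (iii). ∎

### Proof of Corollary 1.

*Step 1 (substitution).* If $h>j$, then $p_h(\mathbf k)>0$ forces $k_j=0$, so (5) gives $P_{jh}=(1-\alpha)^{m-1}\bar P_h$. Dividing (4) by $(1-\alpha)^{m-1}$ therefore yields (6). Since $\phi_j(\mathbf D_j)=A_j^{m-1}$, for every $\alpha\in[0,1)$ we have
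$$
\hat U_j^*=(1-\alpha)^{m-1}\zeta_j=A_j^{m-1}z_j,\qquad u_j^*(\mathbf D_j)=z_j,\qquad \mathsf E_0u_j^*=q_j^{m-1}z_j=\varrho_j\zeta_j.
$$
Theorem 1 now gives (i), as well as optimality at $\alpha=0$. Part (ii) follows from $x_j=T_jp_j-u_j^*$ and $p_j(\mathbf D_j)=1/m$.

*Step 2 (revenue).* As $\alpha$ runs over $[0,1)$, each $\varrho_j$ decreases continuously and strictly from 1 toward 0. By backward induction in (6), each $\zeta_j$ with $j<n$ is positive, continuous, and nonincreasing. Thus $U^*_{\min}(\alpha)=m\sum_{j<n}q_j\varrho_j\zeta_j$ is continuous and strictly decreasing, and
$$
0<U^*_{\min}(\alpha)\le\Bigl(\max_{j<n}\varrho_j\Bigr)U^*_{\min}(0).
$$
Equality holds on the right when $n=2$, since $\zeta_1$ is then constant. The limit and the bounds in (iii) follow from $U^*_{\min}(0)=\overline T-U_0^S$ and $E(\alpha)=U^*_{\min}(0)-U^*_{\min}(\alpha)$.

*Step 3 (correct beliefs).* Let $\alpha=0$, so that every $\varrho_h=1$, and put $S_j=\sum_{r>j}(T_{r-1}-T_r)\bar P_r$. By (1), $\bar P_r$ decreases in $r$. Hence $S_j-S_h\ge(T_j-T_h)\bar P_h$ for $h>j$, with equality at $h=j+1$, and so $\zeta_j=S_j$. Finally, $\mathcal S_1=\mathcal K$, so the positive rent of type 1 may be placed in any state. ∎

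### Proof of Corollary 2.

*Step 1 (constraints).* A truthful buyer of value $s\in I_j$ obtains $u_j+(s-L_j)p_j$, which is smallest at $s=L_j$. Her expected gain from reporting $h$ is
$$
\mathsf E_ju_h-\mathsf E_ju_j+(L_j-L_h)P_{jh}+(s-L_j)(P_{jh}-P_{jj}).
$$
Maximizing over $s\in I_j$ proves (i).

*Step 2 (aligned beliefs).* Use $\mathbf u^*$ and fix $s\in I_j$. The gain from a report $h>j$ is nonpositive at the floor by (4), and it decreases in $s$ by (1). If $h<j$, then $s\le L_h$, so Lemma 1 replaces $h$ by $\ell(h)>h$ without loss. Repeating this leads to an index at least $j$, which is no better than the truth. Truthful reporting is therefore optimal at every value.

The constraints at the floors alone are those of (RENT-MIN), and the objective is the same. Since $\mathbf u^*$ solves that relaxation, it is optimal for the band problem.

Now replace the constants in $\mathcal R$ by $d_{jh}^B$. The downward terms do not change, by (1), and $\hat{\mathbf U}^*$ satisfies all the new constraints. It is therefore still a fixed point. Steps 3–5 of the proof of Theorem 1 use nothing else about the constants, which completes (ii).

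*Step 3 (projection).* Let $h<j$ and $\ell=\ell(h)$. The schedule $w$ in (7) is positive at $\mathbf D_\ell\ne\mathbf D_h$, where (C2) gives $\varrho_{jh}\phi_h(\mathbf D_\ell)<\phi_j(\mathbf D_\ell)$. So (7) is strict, and the first replacement in Step 2 is a strict gain even when $s=L_h$. The prices are those of Corollary 1(ii) with $T_j=L_j$. ∎
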